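# Multiscale Comparison of Trending Coefficients in Heterogeneous and Dependent Panels: A Sharp Threshold for Pivotal Critical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiscale test of Khismatullina and van der Sluis (2025) compares time-varying coefficients across the units of a panel. Its critical values are simulated from independent standard normal variables, and its theory covers a fixed number of independent units with a common long-run covariance matrix. We determine when these restrictions can be removed without changing the critical values. Let the number of units $N$ grow with the sample size, and let $h_*$ be the dominant bandwidth of the test. The approximation holds for all panels whose long-run covariance matrix has condition number at most $\kappa>1$ if and only if $\{\log(1/h_*)-(\kappa-1)\log N\}/\sqrt{\log N}\to\infty$. We also derive the exact asymptotic size in a range extending below this threshold, and we give a condition for validity under arbitrary cross-sectional dependence. An example shows that on a coarse grid the size can tend to one.

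## 1 Introduction

The units of an economic panel rarely have the same noise. Output is more volatile in some countries than in others, and shocks spread between trading partners. The cross-section is also often large. A procedure that compares all pairs of units has to cope with these three features together.

In this paper, we study the multiscale test of Khismatullina and van der Sluis (2025), henceforth KS. The test identifies the pairs of units whose coefficient functions differ and the periods in which they do. Its statistic $\widehat\Psi_T$ is compared with a quantile of a Gaussian statistic $\Phi_T$. The latter is pivotal: its law involves no unknown parameter. The main theorem of KS states that, under the null hypothesis,
$$
\sup_{y\in\mathbb R}\big|\mathbb P(\widehat\Psi_T\le y)-\mathbb P(\Phi_T\le y)\big|\to0 . \tag{1}
$$
It assumes a fixed number of independent units with identical long-run covariance matrices. Without these assumptions, the two statistics are maxima of variables with different correlations, even in the limit.

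Our main contribution is a necessary and sufficient condition for (1) under heterogeneity and cross-sectional dependence, with $N$ allowed to grow polynomially. For fixed $N$ and the grid of KS with smallest bandwidth tending to zero, (1) holds for every positive definite long-run covariance matrix. For growing $N$ there is a phase transition. Pairs with too unequal variances stop contributing to the maximum, and the size becomes $1-(1-\alpha)^{\theta_T}$ for an explicit exponent $\theta_T$. We require only $q>2$ moments, and we admit much shorter windows than KS.

The paper is related to three strands of literature. The first is multiscale testing, which builds on Dümbgen and Spokoiny (2001). Khismatullina and Vogt (2022) compare a fixed number of trends with independent error processes and equal long-run variances, and they leave growing $N$ open. Khismatullina and Vogt (2023) allow many series, with independent errors whose variances agree under the null. Köhne and Mies (2025) treat very short windows for a single series.

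The second strand is high-dimensional Gaussian approximation (Chernozhukov et al., 2017, 2022; Zhang and Wu, 2017; Chen et al., 2022; Jirak et al., 2026). These results lead to a Gaussian vector with the unknown covariance of the data. Our first proof step is of this kind and uses standard methods. The new part is the passage from that vector to the pivotal one.

The third strand concerns pairwise comparisons. Hayter (1984) proved that equal variances are least favourable for comparing independent scalar normal means, and Nishiyama et al. (2014) review multivariate versions. Heiny and Kleemann (2025) and Heiny et al. (2026) study Gaussian maxima indexed by pairs, with one common correlation between overlapping pairs. We allow unequal and dependent units and a multiscale family of windows. Our proof combines normal comparison in the tradition of Berman (1964) with a truncation of the type used for the generalized random energy model of Derrida (1985).

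Sections 2 and 3 describe the model and the test. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in the Appendix.

We close with notation. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm. The ratio of the largest to the smallest eigenvalue of $\Omega$ is $\operatorname{cond}(\Omega)$. Limits are taken as $T\to\infty$, and inequalities are asserted for large $T$. Positive constants $c,C$ do not depend on $T$ and may vary. For a process $H(\dots,\eta_{t-1},\eta_t)$ with i.i.d. innovations, $\delta_q(t)$ is the $\mathcal L^q$-norm of its change at time $t$ when $\eta_0$ is resampled (Wu, 2005).

## 2 The model framework

We observe
$$
Y_{it}=X_t'\beta_i(t/T)+\varepsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
$$
with common regressors $X_t\in\mathbb R^D$. The dimension $D$ is fixed, while $N\ge2$ and the law of the data may depend on $T$.

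Put $v_{it}=X_t\varepsilon_{it}$, and let $v_t\in\mathbb R^{ND}$ stack these vectors. The long-run covariance matrix $\Omega$ of $v_t$ has $D\times D$ blocks $\Omega_{ij}$. We set
$$
\Sigma_i=\Omega_{ii},\qquad \Sigma_{ij}=\tfrac12(\Omega_{ii}+\Omega_{jj}-\Omega_{ij}-\Omega_{ji}).
$$
Thus $2\Sigma_{ij}$ is the long-run covariance matrix of $v_{it}-v_{jt}$. For uncorrelated units, $\Sigma_{ij}=(\Sigma_i+\Sigma_j)/2$ is the normalizing matrix of KS.

## 3 Testing procedure

### 3.1 Hypotheses and test statistic

Let $\mathcal G_T$ be a finite grid of windows $g=(u,h)$ with $[u-h,u+h]\subseteq[0,1]$. Its smallest and largest bandwidths are $h_{\min}$ and $h_{\max}\le1/4$. The local hypothesis $H_0^{[i,j]}(u,h)$ states that $\beta_i=\beta_j$ on this interval. The global hypothesis $H_0$ states that all $\beta_i$ coincide.

Given a kernel $K$ and symmetric estimators $\widehat\Sigma_{ij}$, put $K_{t,u,h}=K((t/T-u)/h)$ and
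$$
\widehat S_{ij}(u,h)=\Big\|\widehat\Sigma_{ij}^{-1/2}\frac1{\sqrt{Th}}\sum_{t=1}^TX_t(Y_{it}-Y_{jt})K_{t,u,h}\Big\|_\infty,\qquad
\widehat\Psi_T=\max_{i<j}\max_{(u,h)\in\mathcal G_T}\{\widehat S_{ij}(u,h)-\lambda(h)\}.
$$
Here $\lambda$ is a deterministic correction. KS take $\lambda=\ell$, where $\ell(h)=\sqrt{2\log(1/(2h))}$.

### 3.2 Critical values

For independent standard normal vectors $Z_{it}\in\mathbb R^D$, let
$$
\Phi_T=\max_{i<j}\max_{(u,h)\in\mathcal G_T}\Big\{\Big\|\frac1{\sqrt{Th}}\sum_{t=1}^T(Z_{it}-Z_{jt})K_{t,u,h}\Big\|_\infty-\lambda(h)\Big\},
$$
and let $q_T(\alpha)$ be its $(1-\alpha)$-quantile. The test rejects $H_0^{[i,j]}(u,h)$ when $\widehat S_{ij}(u,h)-\lambda(h)>q_T(\alpha)$. The family-wise error rate (FWER) is the probability of rejecting some true local hypothesis.

We also use a second pivotal critical value, of Šidák type. Put $\sigma^2=2\int K^2$, and let $w_g$ be the vector $(K_{t,u,h})_{t\le T}$ scaled to unit length. For independent standard normal $\zeta_t$, define
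$$
W(g)=\sum_tw_{g,t}\zeta_t,\qquad F(y)=\mathbb P\Big(\max_{g\in\mathcal G_T}\{\sigma|W(g)|-\lambda(h)\}\le y\Big).
$$
A *comparison* is a triple $e=(i,j,d)$ with $i<j$ and $1\le d\le D$. There are $n=DN(N-1)/2$ comparisons. We define $q_T^\circ(\alpha)$ by $F(q_T^\circ(\alpha))^n=1-\alpha$.

## 4 Theory

### 4.1 Assumptions

**(C1)** The process $v_t=H(\dots,\eta_{t-1},\eta_t)$ is centered and the $\eta_t$ are i.i.d. For some fixed $q>2$ and $\xi>0$, every coordinate has $\mathcal L^q$-norm at most $C$ and satisfies $\sum_{t\ge m}\delta_q(t)\le C(1+m)^{-\xi}$ for all $m\ge0$.

**(C2)** All eigenvalues of all $\Sigma_{ij}$, $i<j$, are at least $c$, and $\max_{i<j}\|\widehat\Sigma_{ij}-\Sigma_{ij}\|=o_p(1/\log T)$.

**(C3)** We have $|\mathcal G_T|\le T^C$, and $NT\le C(Th_{\min})^\gamma$ for some fixed $0<\gamma<\min\{q/2,\,1+q\xi\}$.

**(C4)** The kernel $K\not\equiv0$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

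These conditions contain the setting of KS, read as in their proof: the errors are independent across units given the regressors, the innovations are jointly i.i.d., and their printed rate $\rho_T=o(\log T)$ means $o(1/\log T)$. As there, the accuracy of the covariance estimator is a hypothesis. KS need $q>4$ and $Th_{\min}\gg T^{2/3+2/(3q)}$. For fixed $N$ and $\xi\ge1/2$, (C3) needs only $Th_{\min}\ge T^{2/q+\epsilon}$ for some $\epsilon>0$.

To state the threshold, put
$$
s=\sqrt{2\log N},\qquad z(h)=\sqrt{2s^2+\ell(h)^2},\qquad \mu(h)=\sigma z(h)-\lambda(h).
$$
The number $\mu(h)$ approximates the Gaussian maximum at bandwidth $h$. The *dominant bandwidth* $h_*$ is whichever of $h_{\min}$ and $h_{\max}$ has the larger value of $\mu$. We write $z=z(h_*)$ and $\mu_*=\mu(h_*)$.

**(C5)** The correction is $\lambda=\tau\ell$ for a constant $\tau\ge0$. For each $h\in\{h_{\min},h_{\max}\}$, the grid contains at least $c/h$ windows of bandwidth $h$ with disjoint interiors. Moreover, $N/h_*\to\infty$ and, for some $c_0>0$,
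$$
|\mu(h_{\min})-\mu(h_{\max})|\ge c_0\{\ell(h_{\min})-\ell(h_{\max})\}.
$$

The last inequality excludes a near tie between the two ends of the bandwidth range. It is automatic if $h_{\min}=h_{\max}$. Otherwise it says that
$$
\sigma\,\frac{\ell(h_{\min})+\ell(h_{\max})}{z(h_{\min})+z(h_{\max})}-\tau \tag{2}
$$
stays away from zero, and $h_*=h_{\min}$ exactly when (2) is positive. KS have $\tau=1<\sigma$. Their grid therefore satisfies (C5) with $h_*=h_{\min}$ whenever $\log N=o(\log(1/h_{\min}))$.

### 4.2 Theoretical results

For $\kappa\ge1$, define
$$
\Delta_T(\kappa)=\frac{\log(1/(2h_*))-(\kappa-1)\log N}{\sqrt{\log N}}=\frac{z^2-(1+\kappa)s^2}{\sqrt2\,s}.
$$
For a comparison $e=(i,j,d)$, the variance shares of its two units are
$$
a_e^2=\big[(\Sigma_i+\Sigma_j)^{-1/2}\Sigma_i(\Sigma_i+\Sigma_j)^{-1/2}\big]_{dd},\qquad b_e^2=1-a_e^2,
$$
where $a_e,b_e\ge0$. With $\zeta$ standard normal, let
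$$
\vartheta_e=\mathbb P(a_ez+b_e\zeta>s,\ b_ez-a_e\zeta>s),\qquad
\vartheta_0=\mathbb P(|\zeta|<z-\sqrt2s),\qquad
\theta_T=\frac1{n\vartheta_0}\sum_e\vartheta_e .
$$
Note that $\vartheta_e=\vartheta_0$ when $a_e=b_e$.

**Theorem 4.1.** *Let (C3)–(C5) hold and fix $\kappa>1$. Consider sequences of panels satisfying $H_0$, (C1) and (C2).*

*(i) (Sharp threshold.) The approximation (1) holds for every such sequence with $\operatorname{cond}(\Omega)\le\kappa$ if and only if $\Delta_T(\kappa)\to\infty$. Otherwise it fails already for independent Gaussian errors with two different variances.*

*(ii) (Exact size.) If $\operatorname{cond}(\Omega)\le\kappa$ and $\liminf\Delta_T(1)>0$, then $\theta_T\le1+o(1)$ and, for every $\alpha\in(0,1)$,*
$$
\mathbb P\big(\widehat\Psi_T>q_T(\alpha)\big)=1-(1-\alpha)^{\theta_T}+o(1).
$$

*(iii) (Arbitrary dependence.) If $\Delta_T(1)\to\infty$, then, with no restriction on $\operatorname{cond}(\Omega)$,*
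$$
\sup_y\big\{\mathbb P(\Phi_T\le y)-\mathbb P(\widehat\Psi_T\le y)\big\}\to0 .
$$

For fixed $N$, the condition in (i) holds for every $\kappa$. Neither homogeneity nor independence is then needed. Part (iii) covers strong common factors, and $\Omega$ may be singular.

The threshold has a simple explanation. When a standardized difference reaches the height $z$, the two units typically take the standardized values $a_ez$ and $b_ez$. If $b_ez<s$, the smaller value is attained by many units in every window, while the larger one is too rare to occur anywhere in the sample. Such comparisons drop out.

As an illustration, let $\log(1/h_*)/\log N\to r\in(0,\infty)$, and let two equally large groups of independent units have variance ratio $\kappa$. The size tends to $\alpha$ if $\kappa<1+r$, and to $1-\sqrt{1-\alpha}$ if $\kappa>1+r$.

The correction matters through $h_*$. Suppose that $\tau=1<\sigma$, $h_{\max}=1/4$ and $N\asymp h_{\min}^{-\nu}\to\infty$. By (2), the largest bandwidth dominates once $\nu>(\sigma^2-1)^2/(8\sigma^2)$, which equals $1/240$ for the Epanechnikov kernel. The condition in (i) then fails for every $\kappa>1$. In contrast, if $\tau=0$ and $h_{\min}\le T^{-c}$, then $h_*=h_{\min}$ and (iii) applies to every $N$ allowed by (C3).

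The next result dispenses with (C5). Its first part contains the theorem of KS.

**Theorem 4.2.** *Let $H_0$ and (C1)–(C4) hold, with any deterministic correction $\lambda$. Fix $\alpha\in(0,1)$ and $\kappa\ge1$, and put $\underline z=\min_{(u,h)\in\mathcal G_T}\{q_T(\alpha)+\lambda(h)\}/\sigma$.*

*(i) If $\Omega=I_N\otimes\Sigma$, then (1) holds.*

*(ii) If $\operatorname{cond}(\Omega)\le\kappa$ and $\underline z-\sqrt{1+\kappa}\,s\to\infty$, the size tends to $\alpha$.*

*(iii) If $\underline z-\sqrt2s\to\infty$, the size is at most $\alpha+o(1)$ for every $\Omega$.*

We now turn to the local hypotheses, without assuming $H_0$.

**Proposition 4.3** (Family-wise error rate). *Let (C1)–(C4) hold. The test with critical value $q_T^\circ(\alpha)$ satisfies $\mathrm{FWER}\le\alpha+o(1)$. If (C5) also holds, then $q_T^\circ(\alpha)-q_T(\alpha)\to0$, and the test with critical value $q_T(\alpha)$ satisfies the same bound in each of the following cases:*

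*(a) $\Delta_T(1)\to\infty$;*

*(b) $\operatorname{cond}(\Omega)=O(1)$ and $\liminf\Delta_T(1)>0$;*

*(c) $\operatorname{cond}(\Omega)=O(1)$ and $\Omega=\operatorname{diag}(c_1,\dots,c_N)\otimes\Sigma$.*

Case (c) includes uncorrelated units with $D=1$. In view of Hayter's theorem, one might expect heterogeneity to be harmless for every $D$. This is false.

**Proposition 4.4** (Loss of size control). *There is a sequence of panels with $D=2$ that satisfies $H_0$ and (C1)–(C5), has errors independent across units given the regressors, and has $\max_i\|\Sigma_i-I_2\|\to0$, for which $\mathbb P(\widehat\Psi_T>q_T(\alpha))\to1$ for every $\alpha\in(0,1)$.*

## 5 Conclusion

The pivotal critical values of the multiscale test tolerate heterogeneity and dependence up to a sharp threshold, set by the number of units and the dominant bandwidth. Under a weaker condition they remain conservative for any cross-sectional dependence. On coarse grids they can fail, and $q_T^\circ(\alpha)$ is then a valid replacement. We have not determined the exact size when $\Delta_T(1)\to0$, nor a necessary condition in the tie case excluded by (C5).

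## Appendix A. Proofs

Let $V_t=(V_{1t}',\dots,V_{Nt}')'$ be independent $N(0,\Omega)$ vectors. For $e=(i,j,d)$, define
$$
W_{e,t}=\big[(2\Sigma_{ij})^{-1/2}(V_{it}-V_{jt})\big]_d,\qquad W_e(g)=\sum_tw_{g,t}W_{e,t},\qquad
\Phi(\Omega)=\max_{e,g}\{\sigma|W_e(g)|-\lambda(h)\}.
$$
Each process $W_e$ has the law of $W$. When $\Omega$ is invertible, we also put $Z_{it}=\Sigma_i^{-1/2}V_{it}$ and $Z_i(g)=\sum_tw_{g,t}Z_{it}$.

A level $y$ defines thresholds $z_g=(y+\lambda(h))/\sigma$. We say that $e$ *exceeds* at $g$ if $|W_e(g)|>z_g$. Thus $\Phi(\Omega)\le y$ means that no comparison exceeds. Symmetric convex sets are positively correlated under any centered Gaussian law (Royen, 2014), so
$$
\mathbb P(\Phi(\Omega)\le y)\ge F(y)^n\qquad\text{for all }\Omega\text{ and }y. \tag{A.1}
$$

### Proof of Theorem 4.1

The proof has five steps. The propositions in the first three are proved in Appendix B.

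#### Step 1

We first pass to Gaussian variables. Let $\widehat\Psi_T^0$ be $\widehat\Psi_T$ with $X_t(Y_{it}-Y_{jt})$ replaced by $v_{it}-v_{jt}$. The two statistics agree under $H_0$.

**Proposition A.1.** *Under (C1)–(C4), the Kolmogorov distance between $\widehat\Psi_T^0$ and $\Phi(\Omega)$ tends to zero. So does the distance between $\Phi_T$ and $\Phi(I)$.*

#### Step 2

Next we discard bandwidths far from $h_*$. Put $\delta=(\log z)/z$ and $d(h)=|\ell(h)-\ell(h_*)|$. Note that $z\to\infty$ by (C5).

**Proposition A.2.** *Under (C3)–(C5), there is a constant $B$ with the following properties.*

*(i) $F(\mu_*-B\delta)^n\to0$ and $n\{1-F(\mu_*+B\delta)\}\to0$.*

*(ii) If $\epsilon_T\ge0$ and $y\ge\mu_*-\epsilon_T$, then*
$$
n\,\mathbb P\big(|W(g)|>z_g\text{ for some }g\text{ with }d(h)>B(\delta+\epsilon_T)\big)\to0 .
$$

By the union bound, deleting the windows in (ii) changes both $\mathbb P(\Phi(\Omega)\le y)$ and $F(y)^n$ by $o(1)$.

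#### Step 3

The central step decouples the comparisons.

**Proposition A.3.** *Let (C3) and (C4) hold, and let $\operatorname{cond}(\Omega)\le\kappa$ for a fixed $\kappa\ge1$. Consider any set of windows with thresholds $z_g$, and put $\underline z=\min_gz_g$. Let $A_e$ be the event that $e$ exceeds at one of these windows, and put $p=\mathbb P(A_e)$. Suppose that*
$$
\underline z\to\infty,\qquad\liminf(\underline z-\sqrt2s)>0,\qquad\liminf(1-p)^n>0 .
$$

*(i) If $\underline z-\sqrt{1+\kappa}\,s\to\infty$, then $\mathbb P(\bigcap_eA_e^c)=(1-p)^n+o(1)$.*

*(ii) If $z=O(s)$, and all windows satisfy $|z_g-z|\le C\delta$ and $z^{-C}\le h/h_*\le z^C$, then $\mathbb P(\bigcap_eA_e^c)=(1-p)^{\sum_e\vartheta_e}+o(1)$.*

#### Step 4

We prove (ii), (iii) and the sufficiency in (i). By the second formula for $\Delta_T$, we have $\Delta_T(\kappa)\to\infty$ if and only if $z-\sqrt{1+\kappa}\,s\to\infty$. Likewise, $\Delta_T(1)\to0$ if and only if $z-\sqrt2s\to0$. Passing to subsequences, we may assume that $z-\sqrt2s$ and $z/s$ have limits in $[0,\infty]$. In this step the first limit is positive.

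Let $F(y)^n$ stay away from $0$ and $1$. Proposition A.2 gives $y=\mu_*+O(\delta)$ and lets us keep only windows with $d(h)\le C\delta$. For these windows,
$$
z_g=z+O(\delta),\qquad|\log(h/h_*)|=\tfrac12|\ell(h)^2-\ell(h_*)^2|\le C\log z .
$$
If $z/s$ is bounded, we apply Proposition A.3(ii). If $z/s\to\infty$, we apply Proposition A.3(i). In that case $\vartheta_e\to1$ uniformly, because $a_e,b_e\ge(1+\kappa)^{-1/2}$. In both cases,
$$
\mathbb P(\Phi(\Omega)\le y)=F(y)^{\sum_e\vartheta_e}+o(1),\qquad
\mathbb P(\Phi(I)\le y)=F(y)^{n\vartheta_0}+o(1). \tag{A.2}
$$
Since $\vartheta_0\ge c$, the second relation and monotonicity give $F(q_T(\alpha))^{n\vartheta_0}\to1-\alpha$. The first relation, together with Proposition A.1, now yields the size formula.

The bound $\theta_T\le1+o(1)$ is clear if $z-\sqrt2s\to\infty$, since then $\vartheta_0\to1$. Suppose instead that $z-\sqrt2s\to x\in(0,\infty)$. Take any sequence of comparisons, with $b_e\le a_e$ without loss of generality.

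- If $z(2^{-1/2}-b_e)\to\infty$, then $b_ez-s\to-\infty$ and $\vartheta_e\to0$.
- If $z(2^{-1/2}-b_e)$ is bounded, then $a_e+b_e=\sqrt2+O(z^{-2})$. The number $\vartheta_e$ is the normal measure of an interval of length $\{z-(a_e+b_e)s\}/(a_eb_e)\to2x$. A centered interval has the largest measure, so $\vartheta_e\le\vartheta_0+o(1)$.

This proves (ii).

If $\Delta_T(\kappa)\to\infty$, then $\min_e\min(a_e,b_e)z-s\to\infty$, and so $\theta_T\to1$. The two distribution functions in (1) then agree asymptotically at every quantile of $\Phi_T$. Monotonicity gives (1).

If $\Delta_T(1)\to\infty$, the same argument applied to (A.2) gives $\sup_y|\mathbb P(\Phi(I)\le y)-F(y)^n|\to0$. Part (iii) follows from (A.1) and Proposition A.1.

#### Step 5

We prove the necessity in (i). Along a subsequence, let $z-\sqrt{1+\kappa}\,s\le C$, so that $N\to\infty$. Let the coordinates of the $X_t$ be independent random signs. Independently of them, let the errors be independent centered normal variables, with variance $1$ for $i\le N/2$ and $\kappa$ otherwise. Take $\widehat\Sigma_{ij}=\Sigma_{ij}$, or any estimator satisfying (C2). Then (C1) holds and $\operatorname{cond}(\Omega)=\kappa$.

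Call a comparison *mixed* if its units have different variances. At least half of the comparisons are mixed. They satisfy
$$
\vartheta_e\le\mathbb P\big(\zeta<(z-\sqrt{1+\kappa}\,s)/\sqrt\kappa\big),
$$
while the others have $\vartheta_e=\vartheta_0$. If $z-\sqrt2s\to\infty$, the bound stays away from one and $\vartheta_0\to1$. If $z-\sqrt2s$ has a finite positive limit, the bound tends to zero. In both cases $\limsup\theta_T<1$, so (1) fails.

It remains to treat $z-\sqrt2s\to0$. For $\Omega=I$ and a single window of bandwidth $h_*$, we have $\max_e|W_e(g)|=\sqrt2s+o_p(1)$. This window alone therefore contributes more than $\mu_*-\epsilon_T$ to $\Phi(I)$ with probability tending to one, for some $\epsilon_T\to0$.

We keep only the windows with $d(h)\le B(\delta+\epsilon_T)$, and we denote the resulting version of $\Phi(I)$ by $\Phi^*$. These windows have $\ell(h)^2=o(s)$, so they occupy $e^{o(s)}$ of the cells defined in Appendix B. By (B.1),
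$$
\max_{i,g}\|Z_i(g)\|\le s+o_p(1),\qquad\text{while}\qquad z_g=\sqrt2s+o(1)\ \text{ whenever }y=\mu_*+o(1). \tag{A.3}
$$

We next bound the variance of $\Phi^*$ by Talagrand's hypercontractive argument (see Chatterjee, 2014). View $\Phi^*$ as a function of the standard normal array $Z=(Z_{it})$. Almost everywhere, its gradient has norm $\sigma$ and is supported on the two units of the maximizing pair. Each unit belongs to that pair with probability $2/N$. Let $Z^\rho$ be a copy of $Z$ with coordinatewise correlation $\rho$. The Gaussian covariance identity and Lemma B.1 give
$$
\operatorname{Var}\Phi^*=\int_0^1\mathbb E\langle\nabla\Phi^*(Z),\nabla\Phi^*(Z^\rho)\rangle\,d\rho
\le\sigma^2\int_0^1N(2/N)^{2/(1+\rho)}d\rho\le\frac C{z^2}.
$$
By Chebyshev's inequality, there is a level $y$ with
$$
\mathbb P(y-4\sigma/z<\Phi^*\le y-3\sigma/z)\ge c .
$$
By the choice of $\epsilon_T$ and Proposition A.2(i), $\mu_*-\epsilon_T\le y\le\mu_*+o(1)$.

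We now separate the largest comparison from the others; see Belloni et al. (2024) for related gap bounds. Still for $\Omega=I$, write the variables $\pm W_e(g)$ as $\nu_a'Z$, with unit vectors $\nu_a$ and thresholds $z_a$. Vectors belonging to different comparisons have inner product at most $1/2$. Let $E_a$ be the event that $a$ is the first maximizer of $\nu_a'Z-z_a$ and that the maximum lies in $(-4/z,-3/z]$.

On the translate $E_a+(5/z)\nu_a$, the index $a$ is still the first maximizer, so these translates are disjoint. There the comparison of $a$ exceeds. No other comparison does, since $-3/z+5/(2z)<0$. As $\nu_a'Z\le2z$ on $E_a$, the translation multiplies the Gaussian density by at least $e^{-11}$. Hence, with probability at least $c$, exactly one comparison exceeds. By exchangeability of the units, that comparison is mixed with conditional probability at least $1/2$.

Construct $\Phi(\Omega)$ from the same array $Z$. The unmixed comparisons are unchanged. By (A.3), the mixed ones are at most $(1+\sqrt\kappa)(1+\kappa)^{-1/2}(s+o_p(1))$ in absolute value. The constant here is smaller than $\sqrt2$, so with probability tending to one none of them exceeds. Thus
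$$
\mathbb P(\Phi(\Omega)\le y)-\mathbb P(\Phi(I)\le y)\ge c-o(1),
$$
and (1) fails by Proposition A.1. ∎

### Proof of Theorem 4.2

Part (i) follows from Proposition A.1, since $\Phi(I_N\otimes\Sigma)$ has the law of $\Phi(I)$.

In (ii) and (iii) we have $\underline z-\sqrt2s\to\infty$. Define $y_0$ by $F(y_0)^n=(1-\alpha)/2$, and put $y=\max\{y_0,q_T(\alpha)\}$. Proposition A.3(i) with $\Omega=I$ gives
$$
F(y)^n=\mathbb P(\Phi(I)\le y)+o(1)\ge1-\alpha+o(1).
$$
Hence $y=q_T(\alpha)$ for large $T$, and $F(q_T(\alpha))^n\to1-\alpha$. Now (ii) follows from Proposition A.3(i) and (iii) from (A.1), in each case combined with Proposition A.1. ∎

### Proof of Proposition 4.3

Under a true local hypothesis, $X_t(Y_{it}-Y_{jt})=v_{it}-v_{jt}$ on the window. The FWER at critical value $y$ is therefore at most $\mathbb P(\widehat\Psi_T^0>y)=\mathbb P(\Phi(\Omega)>y)+o(1)$. The claim for $q_T^\circ(\alpha)$ follows from (A.1). Steps 2, 4 and 5 show that both critical values equal $\mu_*+o(1)$. Step 4 gives (a) and (b).

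For (c), we may assume in view of (b) that $z-\sqrt2s\to0$. Use the windows of Step 5 with $y=q_T(\alpha)$. Here $W_e(g)=a_ex-b_ex'$, where $x$ and $x'$ are the $d$th coordinates of $Z_i(g)$ and $Z_j(g)$. An exceedance implies $x^2+x'^2>z_g^2$.

By (A.3), outside an event of vanishing probability, every exceedance thus has $|x|,|x'|=s+o(1)$. The signs of $x$ and $x'$ are opposite, since otherwise $|W_e(g)|\le\max(|x|,|x'|)$. Consequently,
$$
\tfrac12(x-x')^2=x^2+x'^2-\tfrac12(x+x')^2\ge z_g^2-o(1).
$$
So the corresponding variable for $\Omega=I$ exceeds $z_g-o(1/s)$ in absolute value. By Lemma B.3, this happens for some $e$ and $g$ with probability at most $\alpha+o(1)$. ∎

### Proof of Proposition 4.4

Take $N=T$ and the two windows $(1/4,1/4)$ and $(3/4,1/4)$. Fix $L$, and split the units into $L$ consecutive groups of asymptotically equal size. Put $\epsilon=s^{-3/4}$. For $i$ in group $k$, let
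$$
X_t=(1,\chi_t)',\qquad\varepsilon_{it}=\sqrt{1+k\epsilon\chi_t}\;\zeta_{it},
$$
with independent random signs $\chi_t$ and standard normal $\zeta_{it}$. Then $\Omega$ is block diagonal, and $\Sigma_i$ has unit diagonal and off-diagonal entry $k\epsilon$. Conditions (C1)–(C5) hold with $q=6$, $\xi=1$ and $\widehat\Sigma_{ij}=\Sigma_{ij}$.

Define $x_N$ by $N\mathbb P(\zeta>x_N)=1$. The Gumbel limit for normal maxima shows that the threshold belonging to $q_T(\alpha)$ is $\sqrt2x_N+O(1/s)$.

Fix one window $g$. For $i$ in group $k$ and $j$ in group $l>k$, we have $W_{(i,j,1)}(g)=\phi_{kl}'Z_i(g)-\phi_{lk}'Z_j(g)$, where
$$
\phi_{kl}=\Sigma_i^{1/2}(\Sigma_i+\Sigma_j)^{-1/2}(1,0)'=2^{-1/2}\big(1,(k-l)\epsilon/4\big)'+O(\epsilon^2).
$$
Since $\|\phi_{kl}\|^2+\|\phi_{lk}\|^2=1$ and $\|\phi_{kl}\|=2^{-1/2}+O(\epsilon^2)$, we get $\|\phi_{kl}\|+\|\phi_{lk}\|=\sqrt2+O(\epsilon^4)$.

For $k\ne l$, let $M_{kl}$ be the maximum of $\operatorname{sign}(l-k)\,\phi_{kl}'Z_i(g)/\|\phi_{kl}\|$ over group $k$. For fixed $i$ and different $l$, these projections have correlation at most $1-c\epsilon^2$. As $s^2\epsilon^2\to\infty$, the tail of their sum shows that two of them exceed $x_N+O(1/s)$ together with probability $o(1/N)$. Hence the variables $G_{kl}=s(M_{kl}-x_N)+\log L$ converge jointly to independent standard Gumbel variables, as in Hüsler and Reiss (1989). Since $s^2\epsilon^4\to0$,
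$$
\sqrt2s\Big(\max_eW_e(g)-\sqrt2x_N\Big)\ge\max_{k<l}(G_{kl}+G_{lk})-2\log L+o_p(1).
$$
A sum of two independent standard Gumbel variables exceeds $x\ge1$ with probability at least $cxe^{-x}$. The limit of the right-hand side involves $\binom L2$ independent sums, so it tends to infinity in probability as $L\to\infty$. By a diagonal argument, we can let $L=L_T\to\infty$ so slowly that $L\epsilon\to0$ and the left-hand side tends to infinity in probability. Proposition A.1 completes the proof. ∎

## Appendix B. Additional proofs

We begin with three Gaussian lemmas. The first is the hypercontractive inequality of Nelson (1973); see also Chen et al. (2015, Theorem 1).

**Lemma B.1.** *Let $U,U'$ be jointly Gaussian vectors. Suppose that every linear function of $U$ has correlation at most $\rho$ with every linear function of $U'$. Then, for all Borel sets $A,A'$,*
$$
\mathbb P(U\in A,\ U'\in A')\le\{\mathbb P(U\in A)\,\mathbb P(U'\in A')\}^{1/(1+\rho)}.
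$$

For arrays whose rows are i.i.d. over $t$, it suffices to check the correlation bound at a single $t$.

**Lemma B.2.** *Let $(U_a)$ be a continuous centered Gaussian process on a compact subset of $[-1,1]^k$, with variances at most one and $\|U_a-U_b\|_{\mathcal L^2}\le C\|a-b\|$. Then $\mathbb P(\sup_aU_a>x)\le C'x^ke^{-x^2/2}$ for $x\ge1$.*

*Proof.* Use $O(x^k)$ cubes of side $1/x$. On each, the expected supremum is $O(1/x)$ by the Sudakov–Fernique inequality. Apply the Borell–TIS inequality and sum. ∎

The third lemma uses a conditioning argument of Chernozhukov et al. (2015).

**Lemma B.3.** *Let $U_1,\dots,U_P$ be jointly Gaussian and standard normal. If $0\le x_a\le\bar x$ and $0<t\le1$, then*
$$
\mathbb P\big(\max_a(U_a-x_a)>0\big)\le e^{(\bar x+2)t}\,\mathbb P\big(\max_a(U_a-x_a)>t\big).
$$

*Proof.* Fix $a$, and condition on the residuals of all variables after regression on $U_a$. The regression coefficients are at most one, so the event that $a$ is the first maximizer is an upper half-line for $U_a$. The normal hazard rate is at most $\bar x+2$ on $[x_a,x_a+t]$. This gives the inequality on that event. Sum over $a$. ∎

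A *cell* of level $m\ge2$ and position $l\ge0$ is the set of windows with $2^{-m-1}<h\le2^{-m}$ and $l2^{-m}\le u<(l+1)2^{-m}$. There are at most $2^m$ cells of level $m$. Within a cell, (C4) gives $\|w_g-w_{g'}\|\le C2^m(|u-u'|+|h-h'|)$. Writing a norm as a supremum over unit vectors, Lemma B.2 yields, for every cell $Q$ and $x\ge2$,
$$
\mathbb P\Big(\max_{g\in Q}|W_e(g)|>x\Big)+\mathbb P\Big(\max_{g\in Q}\|Z_i(g)\|>x\Big)\le x^Ce^{-x^2/2}. \tag{B.1}
$$

### Proof of Proposition A.1

We may assume $\xi\le1$. Put $L_0=\lfloor Th_{\min}\rfloor$ and $\gamma_0=\min\{q/2,1+q\xi\}$. By (C3), $L_0\ge T^c$ and $N\le T^C$. For a sufficiently small fixed $\epsilon>0$, let $m=\lceil L_0^\epsilon\rceil$ and $x=m^{-\xi/2}$.

*Truncation.* Consider one coordinate of $v_t$, again denoted by $v_t$, and put $v_t^{(k)}=\mathbb E[v_t\mid\eta_{t-k},\dots,\eta_t]$. By Liu and Wu (2010, Lemma 1), for all weight vectors $a$,
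$$
\Big\|\sum_ta_tv_t\Big\|_{\mathcal L^q}\le C\|a\|,\qquad
\Big\|\sum_ta_t(v_t-v_t^{(k)})\Big\|_{\mathcal L^q}\le Ck^{-\xi}\|a\|. \tag{B.2}
$$
Since $q>2$, Móricz (1976, Theorem 1) then bounds the maximum of the first $L$ absolute partial sums of $v_t-v_t^{(k)}$ by $Ck^{-\xi}\sqrt L$ in $\mathcal L^q$.

Let $\bar v_t$ be $v_t^{(m)}$ clipped at $\pm L_0^{1/10}$ and recentered. The difference $v_t^{(m)}-\bar v_t$ is $m$-dependent, with $\mathcal L^2$-norm at most $CL_0^{-(q-2)/20}$. For small $\epsilon$ it follows that
$$
\Big\|\sum_ta_t(v_t-\bar v_t)\Big\|_{\mathcal L^2}\le Cm^{-\xi}\|a\|. \tag{B.3}
$$

We use the following bound. Let $S_l$ be the partial sums of a centered stationary function of $(\eta_{t-k},\dots,\eta_t)$, with $\|\max_{l\le k}|S_l|\|_{\mathcal L^q}\le A\sqrt k$ and $\|S_k\|_{\mathcal L^2}\le A'\sqrt k$. Then, for $L\ge k$,
$$
\mathbb P\Big(\max_{l\le L}|S_l|>x\sqrt L\Big)\le C(k/L)^{q/2-1}(A/x)^q+Ce^{-c(x/A')^2}. \tag{B.4}
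$$
To see this, split time into blocks of length $k$. Markov's inequality handles the maxima within blocks. The odd block sums are independent, and so are the even ones. To each family apply
$$
\mathbb P\Big(\max_j\Big|\sum_{l\le j}U_l\Big|>r\Big)\le Cr^{-q}\sum_l\mathbb E|U_l|^q+C\exp\Big(-cr^2\Big/\sum_l\mathbb EU_l^2\Big),
$$
which is the Fuk–Nagaev inequality for independent centered $U_l$ (Nagaev, 1979) combined with Etemadi's maximal inequality.

Put $k_j=2^jm$, let $J$ be the largest index with $k_J\le L_0$, and write
$$
v_t-\bar v_t=(v_t-v_t^{(k_J)})+\sum_{j=1}^J(v_t^{(k_j)}-v_t^{(k_{j-1})})+(v_t^{(m)}-\bar v_t).
$$
For the first term use Markov's inequality. For the middle terms use (B.4) with $A=A'=Ck_j^{-\xi}$. For the last use (B.4) with $A=C\sqrt m$ and $A'=C\sqrt mL_0^{-(q-2)/20}$. Since $(k/L_0)^{q/2-1}k^{-q\xi}\le L_0^{1-\gamma_0}$ for $1\le k\le L_0$, we obtain, for all $L\ge L_0$,
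$$
\mathbb P\Big(\max_{l\le L}\Big|\sum_{t\le l}(v_t-\bar v_t)\Big|>Cx\sqrt L\log T\Big)\le L_0^{1-\gamma_0+2q\epsilon}.
$$
Sum this over the $ND$ coordinates, the lengths $L=2^jL_0\le2T$, and $O(T/L)$ consecutive blocks of each length. By (C3), the total is $O(NTL_0^{-\gamma_0+2q\epsilon})=o(1)$.

The vector $w_g$ is supported on $O(Th)$ consecutive indices and has total variation $O((Th)^{-1/2})$. Summation by parts therefore gives $\sum_tw_{g,t}(v_t-\bar v_t)=O_p(T^{-c})$, uniformly over windows and coordinates.

*Blocking.* Split time into blocks of length $m^2$, and delete the first $m$ indices of each block. The deleted part of $w_g$ has squared norm $O(1/m)$. The deleted pieces of $\sum_tw_{g,t}\bar v_t$ are independent and bounded by $CmL_0^{-2/5}$. Their total variance is $O(1/m)$ by (B.2) and (B.3). By Bernstein's inequality, their sum is uniformly $O_p(T^{-c})$.

Let $U$ be the vector with coordinates
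$$
U_{e,g}=\sum_tw_{g,t}\big[(2\Sigma_{ij})^{-1/2}(v_{it}-v_{jt})\big]_d,
$$
and let $\bar U$ be its version after truncation and deletion. By (C2), $\|U-\bar U\|_\infty=O_p(T^{-c})$. By (B.2) and (B.3), the covariances of $U$ and $\bar U$ differ entrywise by $O(T^{-c})$.

Let $\Gamma(k)$ be the lag-$k$ cross-covariance of two coordinates of $v_t$. Condition (C1) gives $\sum_{|k|\ge r}|\Gamma(k)|\le C(1+r)^{-\xi}$. Shifting $w_g$ by $k$ places changes it by at most $C(|k|/L_0)^{1/2}$ in norm. Splitting the lags at $\sqrt{L_0}$ shows that the covariances of $U$ and $(W_e(g))_{e,g}$ also differ by $O(T^{-c})$.

*Gaussian approximation.* We use three results for rectangles in $\mathbb R^P$, valid when all coordinate variances lie in $[1/2,2]$.

- A sum of at most $T$ independent centered vectors with coordinates bounded by $r$ has rectangle probabilities within $C\{r^2\log^5(PT)\}^{1/4}$ of those of the Gaussian vector with the same covariance (Chernozhukov et al., 2022, Theorem 2.1).
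- Centered Gaussian vectors whose covariances differ entrywise by at most $r$ have rectangle probabilities within $C\sqrt r\log P$ of each other (ibid., Proposition 2.1).
- Moving the faces of a rectangle by at most $r$ changes its Gaussian probability by at most $Cr\sqrt{\log(2P)}$ (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1).

Here $P\le T^C$, and $\bar U$ is a sum of independent block vectors bounded by $Cm^2L_0^{-2/5}\le T^{-c}$. Hence $U$ and $(W_e(g))_{e,g}$ have the same rectangle probabilities up to a uniform $o(1)$. This remains true after any uniform perturbation of order $o_p((\log T)^{-1/2})$. In particular, $\|U\|_\infty=O_p(\sqrt{\log T})$.

Finally, $2(Th)^{-1}\sum_tK_{t,u,h}^2=\sigma^2+O(1/L_0)$, and (C2) gives $\max_{i<j}\|\widehat\Sigma_{ij}^{-1/2}\Sigma_{ij}^{1/2}-I\|=o_p(1/\log T)$. Therefore
$$
\widehat\Psi_T^0=\max_{e,g}\{\sigma|U_{e,g}|-\lambda(h)\}+o_p\big((\log T)^{-1/2}\big),
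$$
which proves the first claim. The second follows from the same Riemann sum estimate and Nazarov's inequality. ∎

### Proof of Proposition A.2

The function $\mu$ is convex in $\ell$, so (C5) gives $\mu(h)\le\mu_*-c_0d(h)$. Hence
$$
z_g\ge z(h)+\{y-\mu_*+c_0d(h)\}/\sigma. \tag{B.5}
$$
Put $x(h)=z(h)+\{B_0\delta+c_0d(h)/2\}/\sigma$. We claim that, for a large constant $B_0$,
$$
n\,\mathbb P\big(|W(g)|>x(h)\text{ for some }g\big)\to0. \tag{B.6}
$$
Among the grid bandwidths of level $m$, let $h$ minimize $x(h)$, and write $x=x(h)$. Since $n2^m\le Ce^{z(h)^2/2}$, (B.1) bounds the contribution of this level by
$$
Cx^Ce^{-(x^2-z(h)^2)/2}\le Cx^Ce^{-B_0x\delta/(2\sigma)}.
$$
As $|z(h)-z|\le d(h)$, we have $x\ge cz$, and thus $x\delta\ge c\log x$, with $c$ independent of $B_0$. Also $m\le Cx^2$. For large $B_0$ the contribution is therefore at most $Cm^{-2}/z$. Summing over $m$ proves (B.6).

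Part (ii) and the second claim in (i) follow from (B.5) and (B.6). For the first claim, the disjoint windows of bandwidth $h_*$ give
$$
F(\mu_*-2\sigma\delta)^n\le\exp\{-cnh_*^{-1}\mathbb P(\zeta>z-2\delta)\}\le e^{-cz},
$$
because $n/h_*\ge ce^{z^2/2}$. ∎

### Proof of Proposition A.3

By scaling, we may assume $I\preceq\Omega\preceq\kappa I$. The hypotheses give $p\le1-c$ and $p\le CN^{-2}$.

*Part 1: counting cells.* For a nonempty cell $Q$, put $z_Q=\min_{g\in Q}z_g$ and $\pi_Q=N^2e^{-z_Q^2/2}$. Let $\mathcal Q_k$ be the set of cells with $k\le z_Q<k+1$. Only integers $k>\underline z-1$ occur.

Two cells *overlap* if they contain windows whose intervals intersect. If their levels differ by $r$, put $\rho_{QQ'}=2^{-r/2}$ when they overlap, and $\rho_{QQ'}=0$ otherwise. By (C4), $|\langle w_g,w_{g'}\rangle|\le C\rho_{QQ'}$ for $g\in Q$ and $g'\in Q'$.

Split $\mathcal Q_k$ into $3k$ classes, according to the level modulo $k$ and the position modulo $3$. In each cell of one class, select a window attaining $z_Q$. The corresponding variables $W(g)$ have correlations at most $C2^{-k/2}$ in absolute value. Let $\Lambda$ be the sum of their exceedance probabilities.

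By Lemma B.1, each joint exceedance probability is at most $1+o(1)$ times the product of the marginal ones, uniformly in $k$. The second moment inequality gives $p\ge\Lambda^2/\{\Lambda+(1+o(1))\Lambda^2\}$, so $\Lambda\le Cp$. Summing over the classes and using the normal tail estimate, we obtain
$$
\sum_{Q\in\mathcal Q_k}\pi_Q\le Ck^2,\qquad|\mathcal Q_k|\le e^{Ck^2}. \tag{B.7}
$$
By (B.1) and (B.7), deleting all windows $g\in Q$ with $z_g>z_Q+1$ changes $np$ by at most $\sum_kk^Ce^{-k}=o(1)$. We delete them.

Write $\bar k=\max(k,k')$. We claim that
$$
\sum_{Q\in\mathcal Q_k}\sum_{Q'\in\mathcal Q_{k'}}\rho_{QQ'}\sqrt{\pi_Q\pi_{Q'}}\le\bar k^C. \tag{B.8}
$$
A cell overlaps at most $C$ cells of any given coarser level, and at most $C2^r$ cells that are $r\ge0$ levels finer. By the Cauchy–Schwarz inequality and (B.7), the terms with level difference $r$ thus contribute at most $Ckk'$. They also contribute at most $2^{-r/2}e^{C\bar k^2}$. Summing the smaller of the two bounds over $r$ proves (B.8).

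*Part 2: correlations between comparisons.* Comparisons of the same pair with different $d$ are independent. Suppose that $e$ and $e'$ concern different pairs, and write $W_{e,t}=\nu_e'V_t$. One unit of $e$ does not occur in $e'$, so $\|\nu_e-x\nu_{e'}\|^2\ge\|\nu_e\|^2/2$ for all real $x$. Hence, for all $e\ne e'$,
$$
|\operatorname{Corr}(W_{e,t},W_{e',t})|\le\rho_0:=\sqrt{1-1/(2\kappa)}<1. \tag{B.9}
$$
Define $c_\kappa>0$ by $1/(1+\rho_0)=1/2+2c_\kappa$. Fix $C_1\ge\sqrt{2/c_\kappa}$, and call a cell in $\mathcal Q_k$ *low* if $k\le C_1s$. In case (ii), take $C_1$ so large that all cells are low. Along any subsequence on which low cells exist, $s\to\infty$.

Call units $i$ and $l$ *neighbours* if $\|\operatorname{Cov}(Z_{it},Z_{lt})\|>s^{-2}$. Each unit is its own neighbour. The covariance matrix of the stacked vector $(Z_{it})_{i\le N}$ has norm at most $\kappa$, so $\sum_l\|\operatorname{Cov}(Z_{it},Z_{lt})\|^2\le D\kappa^2$. Each unit therefore has at most $Cs^4$ neighbours.

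*Part 3: decoupling.* Put $\omega=s^{-1/2}$. For $e=(i,j,d)$ and $g\in Q\in\mathcal Q_k$, define
$$
\varphi_{e,g}=k^3\min\big\{|W_e(g)|-z_g,\ \|Z_i(g)\|-s-\omega,\ \|Z_j(g)\|-s-\omega\big\}
$$
if $Q$ is low, and $\varphi_{e,g}=k^3(|W_e(g)|-z_g)$ otherwise. Let $\psi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be linear in between. Put
$$
f_e=\psi\big(\max_g\varphi_{e,g}\big),\qquad B_{e,Q}=\big\{\max_{g\in Q}\varphi_{e,g}>0\big\}.
$$
Note that $f_e=1$ outside $A_e$. We show that
$$
\mathbb E\prod_ef_e-\prod_e\mathbb Ef_e\to0. \tag{B.10}
$$

Each $f_e$ is a Lipschitz function of the nondegenerate Gaussian array $U_e=(Z_{it},Z_{jt})_{t\le T}$. Almost everywhere, its gradient is either zero or of the form $w_g\otimes x$, where $g\in Q\in\mathcal Q_k$, $\|x\|\le Ck^3$ and $B_{e,Q}$ occurs.

Let $\widetilde U_e$ be copies of the $U_e$ that are independent of each other and of $V$. For $0\le r\le1$, let $\mathbb P_r$ be the law of the arrays $\sqrt r\,U_e+\sqrt{1-r}\,\widetilde U_e$. Each array keeps its law, and the cross-covariances are multiplied by $r$. Gaussian interpolation expresses the difference in (B.10) as
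$$
\frac12\int_0^1\sum_{e\ne e'}\mathbb E_r\Big[(\nabla f_e)'\operatorname{Cov}(U_e,U_{e'})\nabla f_{e'}\prod_{e''\ne e,e'}f_{e''}\Big]dr .
$$
The formula extends from smooth to Lipschitz functions by mollifying each $f_e$. The matrix $\operatorname{Cov}(U_e,U_{e'})$ is the Kronecker product of $I_T$ with a bounded matrix. The difference is therefore at most, in absolute value,
$$
C\sum_{k,k'}(kk')^3\sum_{Q\in\mathcal Q_k}\sum_{Q'\in\mathcal Q_{k'}}\rho_{QQ'}\Lambda_{QQ'},\qquad
\Lambda_{QQ'}=\sum_{e\ne e'}\sup_r\mathbb P_r(B_{e,Q}\cap B_{e',Q'}).
$$
In view of (B.8) and $\underline z\to\infty$, it suffices to prove
$$
\Lambda_{QQ'}\le\bar k^Ce^{-c\sqrt{\bar k}}\sqrt{\pi_Q\pi_{Q'}}. \tag{B.11}
$$

By Lemma B.1, (B.1) and (B.9), every term of $\Lambda_{QQ'}$ is at most
$$
\bar k^CN^{-2}e^{-c_\kappa\bar k^2}\sqrt{\pi_Q\pi_{Q'}}. \tag{B.12}
$$
There are $O(N^4)$ terms, and $N^2=e^{s^2}$. This proves (B.11) when $\bar k>C_1s$.

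Now let both cells be low, so that $\bar k\asymp s$. Given $e\ne e'$, call a unit of one comparison *free* if it has no neighbour in the other. We distinguish three cases.

1. *One comparison has no free unit.* There are at most $Cs^8N^2$ such terms, and (B.12) suffices.

2. *All four units are free.* The correlation of $W_{e,t}$ and $W_{e',t}$ is $O(s^{-2})$. By Lemma B.1 and (B.1), the term is at most $s^CN^{-4}\pi_Q\pi_{Q'}$. This suffices because $\pi_Q=e^{-(z_Q^2-2s^2)/2}\le e^{-cs}$.

3. *Each comparison has a free unit, but not all units are free.* There are at most $Cs^4N^3$ such terms. Let $l$ be a free unit of $e'$. The event $B_{e',Q'}$ implies $\max_{g\in Q'}\|Z_l(g)\|>s+\omega$, and the correlations between $W_{e,t}$ and $Z_{lt}$ are $O(s^{-2})$. By Lemma B.1 and (B.1), the term is at most
$$
s^Ce^{-z_Q^2/2}e^{-(s+\omega)^2/2}\le s^CN^{-3}e^{-\sqrt s}\,\pi_Q .
$$
By symmetry, the same bound holds with $\pi_{Q'}$. The geometric mean of the two bounds suffices.

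This proves (B.11), and hence (B.10).

*Part 4: the maximizing window.* Let $\hat g$ be the first window maximizing $k^3(|W_e(g)|-z_g)$, where $k$ is determined by $g\in Q\in\mathcal Q_k$. Applying Lemma B.3 separately to the windows of each $\mathcal Q_k$ gives
$$
\mathbb P\Big(0<\max_gk^3(|W_e(g)|-z_g)<1\Big)\le Cp\sum_{k>\underline z-1}k^{-2}=o(N^{-2}). \tag{B.13}
$$
If there are no low cells, this shows that $\sum_e\mathbb E|f_e-\mathbf 1_{A_e^c}|\to0$, and (i) follows from (B.10). We may therefore assume that low cells exist, so that $s\to\infty$ and $\underline z=O(s)$.

Call $e$ *regular* if its two units are not neighbours. There are only $O(Ns^4)$ other comparisons, so their probabilities $\mathbb P(A_e)$ sum to $o(1)$. All estimates below are uniform over regular $e$.

Write $Z_{it}=\phi_iW_{e,t}+R_{it}$ with $\phi_i=\operatorname{Cov}(Z_{it},W_{e,t})$, and similarly for $j$. For regular $e$ we have $\Omega_{ij}=O(s^{-2})$. Hence
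$$
\|\phi_i\|=a_e+O(s^{-2}),\qquad\|\phi_j\|=b_e+O(s^{-2}).
$$
The residual arrays are independent of $W_e$, whereas $\hat g$ is a function of $W_e$. Since $\|w_{\hat g}\|=1$, we obtain
$$
Z_i(\hat g)=\phi_iW_e(\hat g)+R_i,\qquad Z_j(\hat g)=\phi_jW_e(\hat g)+R_j, \tag{B.14}
$$
where $(R_i,R_j)$ is independent of $W_e$ and distributed as $(R_{i1},R_{j1})$. Put
$$
\chi_e=\min\{\|Z_i(\hat g)\|,\|Z_j(\hat g)\|\}-s .
$$
Outside the event in (B.13), $A_e\cap\{\chi_e>2\omega\}$ implies $f_e=0$.

In case (i), $\min(\|\phi_i\|,\|\phi_j\|)\,\underline z-s\to\infty$. Then (B.14) gives $\mathbb P(A_e,\chi_e\le2\omega)=o(p)$. Once more $\sum_e\mathbb E|f_e-\mathbf 1_{A_e^c}|\to0$, and (i) follows from (B.10).

*Part 5: proof of (ii).* There are now at most $s^C/h_*$ cells, and each overlaps at most $s^C$ others. Also $h_*^{-1}e^{-z^2/2}=2N^{-2}$. By (B.1), $\mathbb P(\max_g|W_e(g)|>z+\omega)=o(N^{-2})$. Apart from this event, $|W_e(\hat g)|=z+o(1)$ on $A_e$.

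Put $\bar\phi_i=\phi_i/\|\phi_i\|$. Expanding the norm in (B.14) then gives
$$
\|Z_i(\hat g)\|=a_ez\pm\bar\phi_i'R_i+o(1)+O(\|R_i\|^2/z),
$$
where the sign is that of $W_e(\hat g)$. The same holds for $j$, with $b_e$ and the same sign. Up to $O(s^{-2})$, the Gaussian pair $(\bar\phi_i'R_i,\bar\phi_j'R_j)$ has variances $b_e^2,a_e^2$ and covariance $-a_eb_e$. These are the moments of $(b_e\zeta,-a_e\zeta)$, whose marginal densities are uniformly bounded. Consequently, for every sequence $t_T\to0$,
$$
\mathbb P(A_e,\ \chi_e>t_T)=p\,\vartheta_e+o(N^{-2}). \tag{B.15}
$$

Next we show that, outside an event of probability $o(N^{-2})$, any two windows at which $e$ exceeds satisfy
$$
\big|\,\|Z_l(g)\|-\|Z_l(g')\|\,\big|\le\omega\qquad\text{for }l=i,j. \tag{B.16}
$$
Exceedances in non-overlapping cells are independent, so such pairs of cells contribute at most $s^CN^{-4}$. For two overlapping cells, signs $\iota,\iota'$ and unit vectors $x\in\mathbb R^D$, consider the process
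$$
\tfrac12\{\iota W_e(g)+\iota'W_e(g')\}+\tfrac12\big\langle x,\ \iota Z_l(g)-\iota'Z_l(g')\big\rangle .
$$
Its variance is exactly one, because $\iota w_g+\iota'w_{g'}$ and $\iota w_g-\iota'w_{g'}$ are orthogonal and their squared norms sum to four. If (B.16) fails, this process exceeds $z+\omega/3$ somewhere. By Lemma B.2, the total probability is at most $s^CN^{-2}e^{-z\omega/3}=o(N^{-2})$.

If $f_e<1$, then $e$ exceeds at a window where both norms are larger than $s+\omega$. By (B.16), this implies $\chi_e>0$. Together with Part 4 and (B.15), we get $1-\mathbb Ef_e=p\vartheta_e+o(N^{-2})$ for regular $e$. For the other comparisons, $0\le1-\mathbb Ef_e\le p$. Since $p\to0$ and $np=O(1)$,
$$
\prod_e\mathbb Ef_e=(1-p)^{\sum_e\vartheta_e}+o(1). \tag{B.17}
$$

It remains to remove the truncation. The product $\prod_ef_e$ differs from the indicator of $\bigcap_eA_e^c$ only if $A_e\cap\{f_e>0\}$ occurs for some $e$. The comparisons that are not regular, and the events in (B.13), contribute $o(1)$. By (B.15), so do the events $A_e\cap\{-\omega<\chi_e\le2\omega\}$.

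Suppose finally that $A_e\cap\{\chi_e\le-\omega\}$ occurs for a regular $e$. By the Cauchy–Schwarz inequality,
$$
W_e(\hat g)^2\le(1+Cs^{-2})\big(\|Z_i(\hat g)\|^2+\|Z_j(\hat g)\|^2\big).
$$
One of the two units therefore has squared norm at least
$$
z^2-C\log z-(s-\omega)^2\ge z^2-s^2+\sqrt s .
$$
This event concerns a single unit, so the union bound runs over only $N$ indices. By (B.1), it occurs for some unit and window with probability at most
$$
Ns^Ch_*^{-1}e^{-(z^2-s^2+\sqrt s)/2}=2s^Ce^{-\sqrt s/2}\to0 .
$$
Hence $\mathbb P(\bigcap_eA_e^c)=\mathbb E\prod_ef_e+o(1)$. Combining this with (B.10) and (B.17) proves (ii). ∎
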